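# The Worst Order on a Waitlist: Tight Approximation Thresholds for Robust Wait Times with Known Queue Populations

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we ask how well a customer of a multiclass, multiserver, first-come, first-served system can estimate his worst-case wait if he knows how many customers of each class are ahead of him, but not their order. Service times are either deterministic or obey two-sided central limit bounds. For systems with $M$ servers of arbitrary rates, in which each class accepts at most $d$ servers, we give an estimate within a factor $\min\{d,\,1+\ln M\}$, up to an additive term that is of lower order as populations grow. The estimate is computed by linear programming, in time polynomial in the system size and the number of customers. We then show that both factors are best possible. For every $d\ge3$, a factor $d-\epsilon$ is NP-hard to achieve, and a factor $o(\log M)$ would place NP in subexponential time. Even for identical servers, a factor $(\log M)^{1-\epsilon}$ is NP-hard to achieve. For hierarchical systems, in contrast, one small linear program gives the worst-case wait of any class up to the additive term.

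**Keywords:** queuing theory • robust optimization • resource allocation • approximation algorithms

## 1. Introduction

In this paper, we consider an allocatee on a first-come, first-served (FCFS) waitlist for resources of several types. He knows how fast each type is supplied, and how many of the people ahead of him accept each combination of types. He does not know the order in which those people stand.

The order matters. If flexible allocatees stand first, they consume resources that inflexible ones need, and whoever follows is delayed. Bandi, Trichakis, and Vayanos (2019), henceforth BTV, who were motivated by kidney and public housing waitlists, therefore define the *robust wait time* as a worst case over orders, as well as over queue populations and service times. They compute it with a mixed-integer program (MIP). For the most flexible class of a hierarchical system, they also give a convex approximation whose error does not grow with the populations.

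BTV prove that their problem is NP-hard. Their reduction, however, has two servers and two classes, and encodes PARTITION in the set of possible populations. It does not tell us whether the queuing dynamics are a source of difficulty. One might hope that, with known populations, every system admits an approximation that becomes exact for long waitlists.

Our research question is thus the following: *how accurately can the robust wait time be computed when the order is essentially the only unknown?* The answer depends on the number $M$ of servers and on the largest number $d$ of servers that a class accepts. All factors below allow an additive error that is of lower order as populations grow.

First, we give a polynomial-time estimate within a factor $\min\{d,1+\ln M\}$, for arbitrary eligibility sets and service rates (Theorem 1). It uses a linear relaxation to rule out, one at a time, service completions that no order can use.

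Second, we prove matching lower bounds (Theorem 2). For each $d\ge3$, the threshold is exactly $d$ unless P $=$ NP. With no bound on $d$, it is $\Theta(\log M)$ unless NP has subexponential-time algorithms. In particular, the hope expressed above fails unless P $=$ NP. The proof rests on systems in which every server can be kept busy for a long time, although under each order some server runs out of work early.

Third, we show that the difficulty disappears when any two eligibility sets are nested or disjoint (Theorem 3). This covers every class of a hierarchical system.

### 1.1. Literature Review

**1.1.1. Robust Queuing Theory.** Uncertainty sets based on central limit theorems are developed by Bandi and Bertsimas (2012) and applied to queuing networks by Bandi et al. (2015). Our model and the idea of assigning customers to service completions are due to BTV. They mainly bound cumulative service times from above, and note that their MIP applies to any nonempty bounded polyhedral set. We bound cumulative service times on both sides, so that known service times are a special case. We make no claim about their one-sided set.

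**1.1.2. Serial Dictatorship.** A closed FCFS system is a serial dictatorship in which everyone prefers earlier service. Saban and Sethuraman (2015) show that it is NP-complete to decide whether some order gives an agent a given object. Asinowski et al. (2016), the work closest to ours in technique, show that it is NP-complete to decide whether an object can be allocated at all, even with preference lists of length three. These results concern a single object and give no multiplicative gap for large populations.

Asinowski et al. also prove that $k$ orders of $m$ agents together allocate at most $\sum_{i\le k}\lfloor m/i\rfloor$ objects. Our factor $1+\ln M$ comes from a fractional version of this count, which we turn into an algorithm. We know of no earlier approximation threshold for the worst-case wait.

**1.1.3. Greedy Load Balancing.** Azar et al. (1995) show that greedy assignment to identical machines with eligibility constraints is within a logarithmic factor of the optimal makespan, for every order. Such a comparison cannot yield Theorem 1. With unequal rates, the worst order can exceed the optimal makespan by a factor linear in $M$ (Example 1).

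**1.1.4. Hardness of Approximation.** We start from the gap theorems of Moshkovitz and Raz (2010) and Dinur et al. (2011). Expressing such a problem as a monotone formula and decoding short lists of labels is standard (Dinur and Safra 2004). Our encoding of labels is in the spirit of the disperser argument of Umans (1999). What we add is the construction of queuing systems that force the lists to be short and that evaluate the formula.

### 1.2. Notation

Sets are written in blackboard bold, and $t^+=\max\{t,0\}$. Polynomial time means polynomial in the numbers of servers, classes, and customers, and in the encoding length of the rates. The size of the BTV MIP also grows with the number of customers. Appendix A states the results that we cite, and Appendix B contains all proofs.

## 2. Model

There are $M$ servers and $K$ customer classes. Class $k$ can be served by a nonempty set $\mathbb S(k)$ of servers. We let $\mathbb Q(j)=\{k: j\in\mathbb S(k)\}$ and $d=\max_k|\mathbb S(k)|$. At time zero, $n_k$ customers of class $k$ are waiting, and $N=\sum_k n_k$. The vector $n$ is known, and the priority order of these customers is not. Behind them all stands a *tagged* customer of class $i$.

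Server $j$ has rate $\mu_j>0$ and becomes available at completion times $0\le c_j^1\le c_j^2\le\cdots$. We call $e=(j,\ell)$ a *slot* of server $j$, with time $c_j^\ell$. Slots are processed in lexicographic order of $(c_j^\ell,j,\ell)$, denoted by $\prec$. At each slot, the server takes the highest-priority waiting customer for whom it is eligible, if there is one.

**Assumption 1.** *For fixed $\Gamma\ge0$ and $\alpha\in(1,2]$, the admissible completion times are those with $|c_j^\ell-\ell/\mu_j|\le\Gamma\ell^{1/\alpha}$ for all $j$ and $\ell$.*

The *robust wait time* $W_i$ is the supremum of the tagged customer's wait over all orders and admissible completion times. It equals BTV's robust clearing time of queue $i$ when the tagged customer is counted in that queue (see the end of the proof of Lemma 1). We write $W_i^0$ for its value under the *nominal* times $c_j^\ell=\ell/\mu_j$, that is, for $\Gamma=0$.

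**Example 1.** Let $K=M$, $\mathbb S(k)=\{1,\dots,k\}$, $\mu_k=2^k$, and $n_k=\lambda2^k$, with $\lambda$ a large integer. Let $i=1$ and $\Gamma=0$. If the classes stand in the order $1,\dots,M$, each server serves its own class, and the tagged customer waits about $\lambda$. In the reverse order, class $k$ occupies servers $1,\dots,k$ for a time of about $\lambda 2^k/(2^{k+1}-2)>\lambda/2$. The wait then exceeds $\lambda M/2$.

Our additive errors are expressed through
$$\eta=\sum_{j=1}^M\frac1{\mu_j}\qquad\text{and}\qquad\Delta=\Gamma(N+1)^{1/\alpha}.$$
If all populations are multiplied by $\lambda$, both quantities are $o(\lambda)$.

**Definition 1.** An algorithm has *ratio* $\gamma\ge1$ if, for some constant $C$, its output $\hat W_i$ always satisfies
$$W_i-E\le\hat W_i\le\gamma W_i+E,\qquad\text{where } E=CM^C(\eta+\Delta).$$

### 2.1. An Assignment Description

Fix the completion times. For $m\in\mathbb N^M$, let $\mathbb A(m)=\{(j,\ell):1\le \ell\le m_j\}$. A *cover of $m$ by* $\nu\in\mathbb R_+^K$ consists of numbers $y_{ke}\ge0$, for $e=(j,\ell)\in\mathbb A(m)$ and $k\in\mathbb Q(j)$, such that:

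- $\sum_k y_{ke}=1$ for every $e\in\mathbb A(m)$;
- $\sum_e y_{ke}\le\nu_k$ for every $k$;
- if $y_{ke}>0$, then every slot $e'\preceq e$ of a server in $\mathbb S(k)$ belongs to $\mathbb A(m)$.

The following is a form of BTV's correspondence between orders and assignments.

**Lemma 1.** (i) *Under any order, the vector $m$ counting the untagged customers served by each server has a 0–1 cover by $n$, and the tagged customer waits $\min_{j\in\mathbb S(i)}c_j^{m_j+1}$.*

(ii) *If $m$ has a cover by $n$, then under some order the tagged customer waits at least $\min_{j\in\mathbb S(i)}c_j^{m_j+1}$.*

### 2.2. An Aggregate Description

Suppose we wish to keep each server $j$ busy until time $T_j$. Class $k$ can be relied on only until its *deadline* $D_k=\min_{j\in\mathbb S(k)}T_j$, when one of its servers runs out of work. We call $T\in\mathbb R_+^M$ *sustainable* for populations $\nu\in\mathbb R^K_+$ if there are amounts $f_{kj}\ge0$ with $\sum_{j\in\mathbb S(k)}f_{kj}\le\nu_k$ for all $k$, and
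$$\sum_{k\in\mathbb Q(j):\,D_k>t}f_{kj}\ \ge\ \mu_j(T_j-t)\qquad\text{for all } j \text{ and all } t\ge0.\tag{1}$$
Let $F_i(\nu)$ be the supremum of $\min_{j\in\mathbb S(i)}T_j$ over sustainable $T$. Clearly, $F_i(\lambda\nu)=\lambda F_i(\nu)$.

**Proposition 1.** *Under Assumption 1,*
$$F_i(n)-\eta\ \le\ W_i^0\ \le\ W_i\ \le\ F_i(n)+\eta+2M\Delta.$$
*Moreover, if $m$ has a cover by $\nu$ under the nominal times, then $\min_{j\in\mathbb S(i)}(m_j+1)/\mu_j\le F_i(\nu)+\eta$.*

Thus $F_i$ is the robust wait time to first order. Its definition involves no integrality, but the classes that appear in (1) depend on $T$.

## 3. Wait Time Approximation for General Systems

Our algorithm works with the nominal times. It maintains upper bounds $m_j$ on the number of untagged customers that server $j$ can serve under any order.

Given $m$, introduce variables $y_{ke}\ge0$ for $e=(j,\ell)\in\mathbb A(m)$ and $k\in\mathbb Q(j)$. Set all other $y_{ke}$ to zero, and consider the constraints
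$$z_e:=\sum_k y_{ke}\le1\qquad\text{for every slot } e,\tag{2a}$$
$$\sum_{e'\succeq e}y_{ke'}\le n_k z_e\qquad\text{for every } k \text{ and every slot } e \text{ of a server in }\mathbb S(k).\tag{2b}$$
Constraint (2b) says that class $k$ can be served at or after an eligible slot only to the extent that this slot is used. Constraints for $\ell>N+1$ are redundant, so the system has polynomial size.

Server $j$ *passes* if (2) has a solution with $z_{(j,\ell)}=1$ for all $\ell\le m_j$. The algorithm, which is a form of probing (Savelsbergh 1994), is as follows.

1. Set $m_j=N$ for all $j$.
2. While some server does not pass, choose one such server $j$ and decrease $m_j$ by one.
3. Return $\hat W_i=\min_{j\in\mathbb S(i)}(m_j+1)/\mu_j$.

**Theorem 1.** *Let $\gamma=\min\{d,1+\ln M\}$. The algorithm solves $O(M^2(N+1))$ linear programs and, under Assumption 1,*
$$W_i-2\eta-2M\Delta\ \le\ \hat W_i\ \le\ \gamma W_i+(\gamma+1)\eta.$$
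*It therefore has ratio $\gamma$. If $\Gamma=0$, then also $W_i\le\hat W_i$.*

At termination, each server holds its own solution of (2), and these solutions compete for the same customers. The proof merges them into one cover of $m$ by $\gamma n$. Note that a single run provides the estimates for all classes.

## 4. Limits of Approximation

We now show that the factor $d$ cannot be improved for $d\ge3$, and that the factor $1+\ln M$ can be improved by at most a constant factor.

**Theorem 2.** *Fix any $\Gamma\ge0$ and $\alpha\in(1,2]$ in Assumption 1, and any $\epsilon\in(0,1)$.*

(i) *Let $d\ge3$. Unless* P $=$ NP, *no polynomial-time algorithm has ratio $d-\epsilon$ on systems in which every class has at most $d$ eligible servers.*

(ii) *Unless* $\mathrm{NP}\subseteq\bigcap_{\kappa>0}\mathrm{DTIME}(2^{s^\kappa})$, *where $s$ is the input length, no polynomial-time algorithm has ratio $o(\log M)$.*

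(iii) *Unless* P $=$ NP, *no polynomial-time algorithm has ratio $O((\log M)^{1-\epsilon})$, even on systems in which all rates equal one.*

Because Definition 1 tolerates additive errors, these bounds are not an effect of rounding. They persist however long the waitlist is.

### 4.1. Selectors

The reduction needs a device that forces the order to make a choice.

**Definition 2.** An *$(L,\rho)$-selector* is a system with $q$ unit-rate servers and rational populations of total at most $\rho q$, in which every server $v$ has a sustainable vector $T$ with $T_v=L$.

Any chosen server of a selector can be kept busy until time $L$. Yet summing (1) at $t=0$ shows that every sustainable vector has a coordinate of at most $\rho$.

**Lemma 2.** *Let $L\ge2$ be an integer.*

(i) *For every $d\ge2$, there is an $(L,1+L/d)$-selector in which every class has at most $d$ eligible servers.*

(ii) *An $(L,3)$-selector with $2^{O(L)}$ servers and classes, and with populations that are multiples of $3^{-L}$, can be constructed in time $2^{O(L)}$.*

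Both selectors are built on graphs with no short cycles. Seen from any server $v$, such a graph looks like a tree, and work can be passed toward $v$ from all directions. The quotient $L/\rho$ tends to $d$ in part (i), and is at least a constant times $\log q$ in part (ii). These are the two factors of Theorem 1.

### 4.2. The Reduction

A *constraint system* has variables $\mathbb U$, a label set $\mathbb L$, and constraints $\mathbb C$. Each constraint names at most $a$ variables and lists the labelings of them that it accepts. We call $a$ the *arity*. The *value* is the largest fraction of constraints satisfied by one labeling.

**Proposition 2.** *Take an $(L,\rho)$-selector from Lemma 2, with $q$ servers, and a constraint system of arity $a$. One can construct a queuing system with integer rates, rational populations $\nu$, and a class $i$ such that*

- *$F_i(\nu)\ge L$ if the value is 1;*
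- *$F_i(\nu)\le\rho+2$ if the value is at most $1/\big(L(3q^2)^a\big)$.*

*The construction has two versions.*

(a) *In the wide version, $M$ is polynomial in $|\mathbb U|$, $|\mathbb C|$, $q$, and $\log|\mathbb L|$. The running time, rates, and total population are polynomial in $L$, $|\mathbb U|$, $|\mathbb C|$, $|\mathbb L|^a$, and the size of the selector.*

(b) *In the narrow version, every class that is not a copy of a selector class has at most three eligible servers. The running time, rates, and total population are polynomial when $a$, $|\mathbb L|$, and the selector are fixed.*

Each variable receives several copies of the selector, and each label is encoded by one server in every copy. The servers of any one label can all be kept busy until time $L$, but the encoding allows only few labels to have all their servers busy well beyond time $\rho$. Much slower servers then check the constraints. Their customers are too few to disturb the selectors.

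## 5. Hierarchical Service Systems

Selectors rely on eligibility sets that overlap without being nested. Call a system *laminar* if any two of its eligibility sets are nested or disjoint. BTV's hierarchical systems, in which $\mathbb S(k)=\{1,\dots,k\}$, are laminar. Consider the linear program
$$\begin{aligned}
\text{maximize}\quad& w\\
\text{subject to}\quad& w\le T_j, && j\in\mathbb S(i);\\
&\sum_{j\in\mathbb S(k)}f_{kj}\le n_k, && k=1,\dots,K;\\
&\sum_{k\in\mathbb Q(j)}f_{kj}\ge\mu_jT_j, && j=1,\dots,M;\\
&\sum_{k'\in\mathbb Q(j):\ \mathbb S(k')\subsetneq\mathbb S(k)}f_{k'j}\ge\mu_j(T_j-T_{j'}), && k=1,\dots,K,\ \ j,j'\in\mathbb S(k);\\
&T,f\ge0.
\end{aligned}\tag{3}$$

**Theorem 3.** *For a laminar system and any class $i$, the optimal value of (3) is $F_i(n)$. Under Assumption 1, it is therefore within $\eta+2M\Delta$ of $W_i$.*

The numbers of variables and constraints in (3) do not depend on the populations. In the kidney application, BTV's convex approximation concerns the wait for an organ of any quality. Under Assumption 1 and with known populations, (3) also gives the wait for an organ of quality $i$ or better.

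## 6. Conclusions

We studied robust wait times when queue populations are known and service times stay near their means. Uncertainty about the order alone makes the problem hard to approximate. Under the complexity assumptions of Theorem 2, the best polynomial-time ratio is exactly $d$ for each $d\ge3$, and $\Theta(\log M)$ in general. Laminar systems admit ratio one.

We leave open the threshold for $d=2$, where Theorem 1 gives ratio two, and the best constant in front of $\ln M$. We have not tested the estimates on data.

## Appendix A. Results Used from the Literature

A *$\delta$-gap reduction* maps a 3SAT formula of size $s$ to a constraint system whose value is 1 if the formula is satisfiable, and at most $\delta$ otherwise.

**Fact 1** (Moshkovitz and Raz 2010; see also Moshkovitz 2015). There are constants $\beta_0,C_0>0$ such that, for large $s$ and $s^{-\beta_0}\le\delta\le1/2$, there is a $\delta$-gap reduction with $a=2$, $|\mathbb U|+|\mathbb C|\le s^{C_0}$, and $\log|\mathbb L|\le\delta^{-C_0}$. It runs in time polynomial in $s$ and $|\mathbb L|$.

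**Fact 2** (Dinur et al. 2011; see Dinur et al. 2015, Theorem 1.5). For fixed $\epsilon\in(0,1)$ and $\delta=2^{-(\log s)^{1-\epsilon}}$, there is a polynomial-time $\delta$-gap reduction with constant arity and $|\mathbb L|=\delta^{-O(1)}$.

**Fact 3** (Füredi et al. 1995). For all $L,d\ge2$, there are finite bipartite graphs of arbitrarily large girth in which all vertices on one side have degree $L$ and all on the other have degree $d$.

**Fact 4** (Margulis 1982). There are explicit 4-regular Cayley graphs of $SL_2(\mathbb Z_p)$, for large primes $p$, with girth $\Omega(\log p)$. Hence a 4-regular graph of girth greater than $2L$ can be constructed in time $2^{O(L)}$.

## Appendix B. Proofs

**Proof of Lemma 1.** (i) The tagged customer is last, so he does not affect the others. A server that once finds no eligible untagged customer never finds one again. The slots that serve untagged customers therefore form a set $\mathbb A(m)$.

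If a $k$-customer is served at $e$, he is waiting at every slot $e'\preceq e$. Each such slot of a server in $\mathbb S(k)$ thus lies in $\mathbb A(m)$, and the realized assignment is a cover. The tagged customer takes the first eligible slot outside $\mathbb A(m)$.

(ii) The third condition on a cover only fixes some variables to zero. Covers by $n$ thus form a transportation polytope with integer data, and a 0–1 cover exists. It matches the slots of $\mathbb A(m)$ to distinct customers. Rank these customers first, in the order of their slots.

We show by induction along $\prec$ that each slot in $\mathbb A(m)$ serves its matched customer, and that no other slot serves a matched customer. At $e\in\mathbb A(m)$, the customer matched to $e$ has the highest priority among those remaining, so he is served. At $e'\notin\mathbb A(m)$, any remaining matched customer has a slot $e\succ e'$. By the third condition, the server of $e'$ is not eligible for him. The tagged customer therefore receives no slot of $\mathbb A(m)$. $\square$

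Part (ii) also shows that placing the tagged customer last loses nothing. Let all $N+1$ customers stand in any order, and let the last $i$-customer be served at $e$. The slots used before $e$ have a cover by $n$, as in (i), and they include all earlier slots of servers in $\mathbb S(i)$. Hence $W_i$ is at least the time of $e$.

**Proof of Proposition 1.** Both bounds use a change of time. Given $T\in\mathbb R_+^M$ and numbers $\varepsilon_j>0$, let $\psi(t)$ be the Lebesgue measure of
$$[0,t]\setminus\bigcup_j\,(T_j-\varepsilon_j,\,T_j].$$
The function $\psi$ is continuous, nondecreasing, and unbounded. Set $T_j'=\psi(T_j)$. Then $T'_j\ge T_j-\sum_{j'}\varepsilon_{j'}$, and the deadlines of $T'$ are $D_k'=\psi(D_k)$.

For $0\le t'<T_j'$, let $t$ be the largest number with $\psi(t)=t'$. Then
$$D_k'>t'\iff D_k>t,\qquad\text{and}\qquad T_j-\varepsilon_j-t\ \ge\ T_j'-t'.\tag{4}$$
The inequality holds because $0<\psi(T_j)-\psi(t)\le(T_j-\varepsilon_j-t)^+$.

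*Upper bounds.* Let $y$ be a cover of $m$ by $\nu$, and suppose that $|c_j^\ell-\ell/\mu_j|\le\Delta'$ for all $j$ and $\ell\le m_j+1$. Put
$$T_j=c_j^{m_j+1},\qquad f_{kj}=\sum_\ell y_{k,(j,\ell)},\qquad\varepsilon_j=1/\mu_j+2\Delta'.$$
If $y_{ke}>0$, then $(j,m_j+1)\succ e$ for all $j\in\mathbb S(k)$, so $D_k$ is at least the time of $e$. Hence, for $t\ge0$,
$$\sum_{k\in\mathbb Q(j):D_k>t}f_{kj}\ \ge\ \#\{\ell\le m_j:c_j^\ell>t\}\ \ge\ m_j-\mu_j(t+\Delta')\ \ge\ \mu_j(T_j-\varepsilon_j-t).$$
By (4), $T'$ is sustainable with the same $f$. Therefore
$$\min_{j\in\mathbb S(i)}c_j^{m_j+1}\le F_i(\nu)+\eta+2M\Delta'.$$
Taking $\Delta'=0$ proves the last claim. Taking $\Delta'=\Delta$ and using Lemma 1(i) proves the upper bound on $W_i$.

*Lower bound.* Let $T$ be sustainable for $n$, with amounts $f$, and put $\varepsilon_j=1/\mu_j$. By (1) and (4),
$$\sum_{k\in\mathbb Q(j):D'_k>t'}f_{kj}\ \ge\ \mu_j(T'_j-t')+1\qquad\text{for }0\le t'<T'_j.$$
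Let $m_j=\lfloor\mu_jT_j'\rfloor$. For $1\le\ell\le m_j$, letting $t'\uparrow\ell/\mu_j$ shows that classes with $D_k'\ge\ell/\mu_j$ supply at least $m_j-\ell+1$ to server $j$. We can thus fill its slots in the order $\ell=m_j,\dots,1$, each with one unit drawn from classes with $D_k'\ge\ell/\mu_j$.

Every nominal slot of a server in $\mathbb S(k)$ with time at most $D_k'$ lies in $\mathbb A(m)$, so this is a cover by $n$. By Lemma 1(ii),
$$W_i^0\ge\min_{j\in\mathbb S(i)}T_j'\ge\min_{j\in\mathbb S(i)}T_j-\eta.$$
Finally, $W_i^0\le W_i$ because the nominal times are admissible. $\square$

**Proof of Theorem 1.** A server with $m_j=0$ passes with $y=0$. There are thus at most $MN$ decrements, and each round needs at most $M$ tests. We proceed in three steps.

*Step 1: The bounds $m$ are valid.* Let $m'$ be the vector of service counts under some order and the nominal times. Initially $m'\le m$. While this holds, the 0–1 cover of Lemma 1(i) solves (2). Indeed, if $z_e=1$, then (2b) follows from the population bound, and if $z_e=0$, it follows from the third condition on a cover. Consequently, a server with $m_j=m'_j$ passes, and $m'\le m$ is preserved. This gives $W_i^0\le\hat W_i$.

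*Step 2: The final $m$ has a cover by $\gamma n$.* Let $y^j$ be a solution with which server $j$ passes at termination. If $y^j_{ke}>0$, then (2b) forces $z^j_{e'}>0$, and so $e'\in\mathbb A(m)$, for every slot $e'\preceq e$ of a server in $\mathbb S(k)$. Any $\bar y$ supported on the union of the supports of the $y^j$ therefore satisfies the third condition on a cover. Also, (2b) at the first slot eligible for class $k$ gives $\sum_e y^j_{ke}\le n_k$.

For the factor $d$, set $\bar y_{k,(j,\ell)}=y^j_{k,(j,\ell)}$. Each slot of $\mathbb A(m)$ receives one unit, and class $k$ supplies at most $|\mathbb S(k)|\,n_k\le dn_k$.

For the factor $1+\ln M$, set
$$Y=\sum_jy^j,\qquad Z_e=\sum_kY_{ke},\qquad\bar y_{ke}=Y_{ke}/Z_e\qquad(e\in\mathbb A(m)).$$
Here $1\le Z_e\le M$, because the server of $e$ passes. Each slot again receives one unit.

Fix $k$ with $n_k>0$; the other classes supply nothing. List the slots of $\mathbb A(m)$ eligible for $k$ as $e_1\succ e_2\succ\cdots$. Let $G_0=0$ and $G_p=Y_{ke_1}+\dots+Y_{ke_p}$. Summing (2b) over the $M$ solutions gives $G_p\le n_kZ_{e_p}\le Mn_k$. Hence
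$$\sum_p\bar y_{ke_p}\ \le\ \sum_p\frac{G_p-G_{p-1}}{\max\{1,G_p/n_k\}}\ \le\ \int_0^{Mn_k}\frac{dg}{\max\{1,g/n_k\}}\ =\ n_k(1+\ln M).$$

*Step 3: Conclusion.* By Step 2 and Proposition 1,
$$\hat W_i\le F_i(\gamma n)+\eta=\gamma F_i(n)+\eta\le\gamma(W_i+\eta)+\eta.$$
By Proposition 1 and Step 1, $W_i\le W_i^0+2\eta+2M\Delta\le\hat W_i+2\eta+2M\Delta$. $\square$

**Proof of Theorem 2.** We use Lemma 2 and Proposition 2, which are proved next. Suppose that a polynomial-time algorithm has ratio $\gamma$, with additive error $E$.

Given a system from Proposition 2, set $n=\lambda\nu$, where the integer $\lambda$ clears all denominators and satisfies
$$\eta+2M\Delta+E\le\lambda.$$
The construction shows that the denominators divide $3^L|\mathbb C|$. Moreover, $\eta\le M$ and $\Delta=\Gamma(\lambda\sum_k\nu_k+1)^{1/\alpha}$ with $\alpha>1$. We can thus take $\lambda$ polynomial in $3^L|\mathbb C|$, $M$, and $\sum_k\nu_k$.

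By Proposition 1, the output is at least $\lambda(L-1)$ in the first case of Proposition 2, and at most $\gamma\lambda(\rho+3)$ in the second. The algorithm therefore distinguishes the two cases whenever
$$L-1>\gamma(\rho+3).\tag{5}$$

(i) Take the selector of Lemma 2(i). With $\gamma=d-\epsilon$ and $\rho=1+L/d$, inequality (5) holds for a large constant $L$. Apply Fact 1 with the constant $\delta=1/\big(L(3q^2)^2\big)$, and use the narrow version. The reduction takes polynomial time, and every class has at most $d$ eligible servers.

(ii) Fix $\kappa\in(0,1)$. Apply Fact 1 with $\delta=s^{-\beta}$, where $\beta=\min\{\beta_0,\kappa/C_0\}$, so that $\log|\mathbb L|\le s^\kappa$. Take the selector of Lemma 2(ii) with $L=\lfloor c\beta\log s\rfloor$. For a small absolute constant $c>0$ and large $s$, we have $L(3q^2)^2\delta\le1$.

The wide version has $M=s^{O(1)}$ servers, and its total size and construction time are $2^{O(s^\kappa)}$. If $\gamma=o(\log M)$, then (5) holds for large $s$. Thus 3SAT is decided in time $2^{O(s^\kappa)}$. Since $\kappa$ is arbitrary, the claim follows.

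(iii) Apply Fact 2 with $\epsilon/2$ in place of $\epsilon$. Take the selector of Lemma 2(ii) with $L=\lfloor c(\log s)^{1-\epsilon/2}\rfloor$, where the constant $c>0$ is small enough that $L(3q^2)^a\delta\le1$. The wide version has polynomial size and polynomial integer rates. Before choosing $\lambda$, replace each server $j$ by $\mu_j$ unit-rate clones that are eligible for the same classes.

This leaves $F_i$ unchanged. In one direction, split each $f_{kj}$ evenly among the clones. In the other, if a clone has $T_j>0$, letting $t\uparrow T_j$ in (1) yields a class in $\mathbb Q(j)$ with $D_k\ge T_j$. All clones of the same server are eligible for that class, so they all have the same value of $T$, and we can sum their inequalities (1).

The new system has $M=s^{O(1)}$, so (5) holds for large $s$ if $\gamma=O((\log M)^{1-\epsilon})$. $\square$

**Proof of Lemma 2.** To verify (1) for a unit-rate server $j$, it suffices to cover $(0,T_j]$ by intervals $(t_1,t_2]$, and to allot to each interval a separate amount of at least $t_2-t_1$ from classes with deadline at least $t_2$. Indeed, the intervals with $t_2>t$ cover $(t,T_j]$.

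(i) Take a graph from Fact 3 with girth greater than $4L$. Its vertices of degree $L$ are the servers. Each vertex of degree $d$ is a class of population one, whose eligible servers are its neighbors. Also give each server a private class of population one. The total population is $q(1+L/d)$.

Fix a server $v$. Let $b_j$ be half the graph distance from $v$ to server $j$, and set $T_j=(L-b_j)^+$. Consider $j$ with $b_j\le L-1$. By the girth bound, at least $L-1$ classes adjacent to $j$ are farther from $v$ than $j$ is, and each has $j$ as its only neighbor closer to $v$. Allot these classes to $j$; no class is allotted twice. Their deadline is $T_j-1$, so they suffice for $(0,T_j-1]$. The private class of $j$ suffices for $(T_j-1,T_j]$.

(ii) Take a graph from Fact 4, and let its vertices be the servers. For every vertex $g$ and every $p=0,\dots,L-1$, create a class $(g,p)$ of population $2\cdot3^{-p}$. Its eligible servers are those within distance $p$ of $g$. The total population is at most $3q$.

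Fix a server $v$. Let $b_j$ be the distance from $v$ to $j$, and set $T_j=(L-b_j)^+$. By the girth bound, the vertices within distance $L-1$ of $v$ induce a tree rooted at $v$, in which each vertex of depth less than $L-1$ has at least three children.

For each $j$ and each integer $p\ge0$ with $2p<T_j$, allot to $j$ all classes $(g,p)$ for which $g$ is a descendant $p$ generations below $j$. No class is allotted twice, because $g$ has at most one ancestor $p$ generations above it. Since $b_j+p\le L-1$, there are at least $3^p$ such classes, with total population at least two. Their servers lie within distance $b_j+2p$ of $v$, so their deadlines are at least $T_j-2p$. They suffice for $(T_j-2p-2,\,T_j-2p]$, and these intervals cover $(0,T_j]$. $\square$

**Proof of Proposition 2.** Let $r=3q^2$, and number the selector's servers $1,\dots,q$. We need the following auxiliary result.

**Lemma 3.** *There is an explicit family $\mathbb H$ of maps $\mathbb L\to\{1,\dots,q\}$, of size polynomial in $q$ and $\log|\mathbb L|$, such that every set of $r$ labels is mapped onto $\{1,\dots,q\}$ by some $h\in\mathbb H$.*

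*Step 1: Construction.* Create a copy $(u,h)$ of the selector for every $u\in\mathbb U$ and $h\in\mathbb H$. Create also a server for every constraint $\omega\in\mathbb C$, and an output server $o$. The class $i$ has $\mathbb S(i)=\{o\}$ and population zero.

A *link* from a set $\mathbb I$ of servers to a server $g$ is a class with eligibility set $\mathbb I\cup\{g\}$. We call the members of $\mathbb I$ its *inputs*. Add a link from $\{\omega\}$ to $o$ for every constraint $\omega$. For every $\omega$ and every labeling $\pi$ that it accepts, let
$$\mathbb I(\omega,\pi)=\{\text{server } h(\pi(u)) \text{ of copy }(u,h)\ :\ u\text{ a variable of }\omega,\ h\in\mathbb H\}.$$

- In the wide version, add a link from $\mathbb I(\omega,\pi)$ to $\omega$, and set $J=2$.
- In the narrow version, let $b=a|\mathbb H|$ and $J=b+2$. List $\mathbb I(\omega,\pi)$ as $j_1,\dots,j_b$, with repetitions if needed. Add new servers $g_1,\dots,g_b$ for this pair $(\omega,\pi)$. Add links from $\{j_1\}$ to $g_1$, from $\{g_{p-1},j_p\}$ to $g_p$ for $2\le p\le b$, and from $\{g_b\}$ to $\omega$.

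Place $o$ in layer 0, the constraint servers in layer 1, each $g_p$ in layer $J-p$, and the selector servers in layer $J$. Every link goes from higher layers to a lower one.

Let $B$ equal $JL$ times the number of links. Servers in layer $l$ have rate $B^l$, and the selector populations are multiplied by $B^J$. A link into $g\ne o$ has population $L\mu_g$, and a link into $o$ has population $L/|\mathbb C|$. Each link with input $j$ then has population at most $L\mu_j/B$. Hence
$$\text{the links with input } j \text{ have total population at most }\mu_j/J.\tag{6}$$
The size claims follow, because $J=2$ in the wide version and $J$ is constant under the conditions of (b).

*Step 2: Value 1.* Let $\pi$ satisfy all constraints. In copy $(u,h)$, use a sustainable vector that equals $L$ at server $h(\pi(u))$. Set $T=L$ at $o$, at all constraint servers, and at the servers $g_p$ belonging to the restrictions of $\pi$. Set $T=0$ at the remaining servers $g_p$.

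Outside the selectors, every server $g\ne o$ with $T_g=L$ has an incoming link of deadline $L$ and population $L\mu_g$. Allot that link to $g$. The links into $o$ have deadline $L$ and total population $L$; allot them to $o$. Thus $T$ is sustainable, and $F_i(\nu)\ge L$.

*Step 3: Value at most $1/(Lr^a)$.* Let $T$ be sustainable. For $1\le l\le J$, call a server $j$ in layer $l$ *late* if
$$T_j>\theta_l:=\rho+(J-l+1)/J.$$

First, every selector copy contains a server that is not late. To see this, sum (1) at $t=0$ over the copy and use (6). The average of $T$ over the copy is then at most $\rho+1/J=\theta_J$.

Second, every late server $g$ in a layer $l$ with $1\le l<J$ has an incoming link whose inputs are all late. Otherwise, all links into $g$ have deadline at most $\theta_{l+1}$. At $t=\theta_{l+1}$, only links with input $g$ then contribute to (1). By (6), $T_g\le\theta_{l+1}+1/J=\theta_l$, a contradiction.

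Following such links backward, we find that every late constraint $\omega$ accepts a labeling $\pi$ for which all servers in $\mathbb I(\omega,\pi)$ are late. Define
$$\mathbb L_u=\{\xi\in\mathbb L:\ \text{server }h(\xi)\text{ of copy }(u,h)\text{ is late for every }h\in\mathbb H\}.$$
Then $|\mathbb L_u|<r$, since otherwise Lemma 3 would give a copy whose servers are all late.

Label each $u$ independently and uniformly from $\mathbb L_u$, or arbitrarily if $\mathbb L_u$ is empty. Each late constraint is satisfied with probability at least $r^{-a}$. The fraction of late constraints is therefore at most $r^a$ times the value, and so at most $1/L$.

Finally, apply (1) to $o$ at $t=\theta_1=\rho+1$. Only links from late constraints contribute, and their total population is at most one. Since $\mu_o=1$, we get $T_o\le\rho+2$. $\square$

**Proof of Theorem 3.** It suffices to show that, for $T,f\ge0$, the third and fourth groups of constraints in (3) are together equivalent to (1).

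Assume (1). Taking $t=0$ gives the third group. For the fourth, let $j,j'\in\mathbb S(k)$ and take $t=T_{j'}$. A class $k'\in\mathbb Q(j)$ with $D_{k'}>T_{j'}$ has $j\in\mathbb S(k')$ and $j'\notin\mathbb S(k')$. By laminarity, $\mathbb S(k')\subsetneq\mathbb S(k)$, and the constraint follows.

Conversely, fix $j$ and $t\ge0$. If every class in $\mathbb Q(j)$ has deadline greater than $t$, the third group gives (1). Otherwise, among the classes $k\in\mathbb Q(j)$ with $D_k\le t$, choose one with minimal $\mathbb S(k)$, and choose $j'\in\mathbb S(k)$ with $T_{j'}\le t$. Every class in the corresponding sum of the fourth group has deadline greater than $t$. That sum is at least $\mu_j(T_j-T_{j'})\ge\mu_j(T_j-t)$, which gives (1). The error bound follows from Proposition 1. $\square$

### B.1. Proof of the Auxiliary Result

**Proof of Lemma 3.** Let $b=\max\{1,\lceil\log_2|\mathbb L|\rceil\}$, and choose a prime $p$ with $r^2b<p\le2r^2b$. Identify the labels with distinct polynomials over $\mathbb Z_p$ of degree less than $b$ and with coefficients in $\{0,1\}$. Define $\phi(x)=1+(x\bmod q)$ for $x\in\{0,\dots,p-1\}$. Each of its $q$ values has at least $p/(2q)$ preimages. Let $\mathbb H$ consist of the $p^3$ maps
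$$P\mapsto\phi\big(x_1P(x_0)+x_2\big),\qquad x_0,x_1,x_2\in\mathbb Z_p.$$

Fix $r$ labels. Any two of them agree at fewer than $b$ points, so all $r$ take distinct values at some $x_0$. For this $x_0$ and uniformly random $x_1,x_2$, the values $x_1P(x_0)+x_2$ are uniform and pairwise independent.

The number of labels mapped to a given element of $\{1,\dots,q\}$ thus has mean at least $r/(2q)$ and variance at most its mean. By Chebyshev's inequality, it is zero with probability at most $2q/r$. The probability that some element is missed is at most $2q^2/r<1$. $\square$
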